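# The Limits of Approximate Recursive Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive decomposition makes a nonconvex objective tractable by repeatedly replacing it with a sum of nearly independent parts. Each replacement introduces an error, and the analysis of the RDIS algorithm leaves open how far these errors can be made to cancel. We answer this for functions of $n$ variables, on a grid with $s$ values per variable, that are within $\epsilon$ of a sum across every cut. We allow any approximation computed by a decomposable min-sum network of size $S$, where $n\le S\le 2^n$. This covers RDIS with grid search, including dynamic variable selection and caching. In the worst case, the smallest uniform error is

$$\epsilon\log_2\min\{s,\ (n/\log_2 S)^2\}\ \pm\ O(\epsilon\log\log s).$$

Our main contribution is the lower bound, which has the sharp leading constant and holds up to exponential size. On fine grids it shows that, to leading order, $2\epsilon$ per level of recursion is unavoidable. The matching upper bounds are existence results: for optimizers that can only evaluate the objective, we show that error grows linearly with the number of blocks.

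## 1 Introduction

Many optimization problems in AI become manageable once they are broken into independent pieces. Continuous objectives seldom break apart exactly, so Friesen and Domingos [2015] introduced approximate local decomposability. Their algorithm, RDIS, assigns a few variables, discards weak interactions, and recurses on the resulting components. It is exponentially faster than grid search when the cutsets are small and the components are balanced. Its accuracy is less well understood. The authors bound the total error by adding up the errors of all simplified terms, observe that cancellation is common, and note that the tolerance trades accuracy against cost.

In this paper we determine the best tradeoff that approximate decomposability can support. We give the method the most favorable structure possible, by assuming that *every* cut is accurate to $\epsilon$. We also allow unlimited preprocessing, and charge only for the size of the resulting recursive computation. A lower bound in this setting cannot be avoided by better variable selection, better simplification, or caching.

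For example, let $f(x)$ be the entropy, in bits, of the histogram of $n$ variables that each take $n$ values. Merging two histograms adds between zero and one bit to their weighted average entropy, so every cut is accurate to $\epsilon=1/2$. However, a random constant vector and a random permutation have the same marginals, while their entropies differ by $\log_2 n$. Every separable approximation therefore has error at least $\epsilon\log_2 n$. This shows that errors can accumulate. It says nothing about methods that branch or cache, and on finer grids it falls short of the worst case by a factor of two.

The closest earlier results concern approximation by linear functions. For Boolean variables, Kalton and Roberts [1983] showed that approximate additivity implies a linear approximation whose error does not depend on $n$ (see Feige et al. [2020] and Ho and Kania [2026] for better constants). Entropy as an obstruction goes back to Ribe [1979]. Brudnyi and Kalton [2000] used a difference of two entropies to obtain the sharp logarithmic constant for affine approximation on convex bodies. Logarithmic growth for separable approximations is thus to be expected, and we do not claim it as new. A separate literature proves lower bounds for approximating particular functions with tropical circuits [Jukna and Seiwert, 2020] and sum-product networks [Martens and Medabalimi, 2014]. Those functions are not required to decompose approximately. To our knowledge, neither the dependence of the error on network size nor its sharp dependence on grid resolution was known.

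We first define the objectives and the model. We then state the tradeoff and its consequences for RDIS, and construct the hard objective. The tradeoff concerns uniform approximation, which is the guarantee that simplification in RDIS provides. It does not bound the time needed to minimize one fixed function, and our hard objective is not presented as a sum of low-arity terms.

## 2 Recursive Decomposition with Approximate Cuts

This section defines the structure we assume and the computations we allow. Unless stated otherwise, functions are defined on the grid $[s]^n$, where $[s]=\{1,\dots,s\}$. We write $x_U$ for the variables indexed by $U$, and $f|_{\rho_C}$ for the restriction of $f$ by an assignment $\rho_C$ to $x_C$. The norm $\|\cdot\|$ is the uniform norm, logarithms are base two, and all implied constants are absolute.

### 2.1 Approximate structure

**Definition 1.**

**(a)** Given a partition $\{C,U_1,U_2\}$ of $[n]$ and an assignment $\rho_C$, the function $f$ is **$\epsilon$-decomposable** there if $\|f|_{\rho_C}-f_1(x_{U_1})-f_2(x_{U_2})\|\le\epsilon$ for some $f_1,f_2$.

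**(b)** $f$ is **everywhere $\epsilon$-decomposable** if this holds for every partition and every assignment.

Part (a) is the approximate local decomposability of Friesen and Domingos [2015], taken at a single assignment. Thus $\epsilon$ is the error of a whole cut, not of a single term. For (b) it is enough to check $C=\varnothing$, since $C$ can be absorbed into $U_1$.

### 2.2 Networks and plans

**Definition 2.** A **network** is a rooted directed acyclic graph. Its leaves are constants or arbitrary univariate functions, with values in $\mathbb R\cup\{+\infty\}$. Each internal node takes the minimum or the sum of its children. The *scope* of a node is the set of variables below it, and the children of a sum node must have disjoint scopes. The *size* of a network is its number of edges.

These are the decomposable sum-product functions of Friesen and Domingos [2016] over the min-sum semiring. Once its leaves are minimized, a network can be minimized in one upward pass.

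A run of RDIS with grid search traces out a network. Each call is a min node over the assignments to its cutset. Each assignment is a sum of $0/{+\infty}$ indicators, a constant, and the calls on the components. This network computes the simplified objective, and the run returns its minimum. Caching merges nodes. General networks are more powerful, since their min nodes need not correspond to assignments at all.

For our upper bound, a simpler object suffices.

**Definition 3.** A **plan** of depth $0$ on a set $V$ of variables assigns all of $V$. A plan of depth $D\ge1$ chooses a cutset $C\subseteq V$. For each $\rho_C$, it divides $V\setminus C$ into a first and a second component and specifies a plan of depth $D-1$ on each. Empty sets are allowed.

Every function of $x_V$ **follows** the plan of depth $0$. A function $g$ follows a deeper plan if each $g|_{\rho_C}$ is a sum of two functions that follow the respective subplans.

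Each point $x$ determines a binary tree of calls. For $0\le j<D$, its *level-$j$ context* is its restriction to the cutsets of the calls at depths $0,\dots,j$. The level-$j$ contexts partition the grid. Each one determines the union $U_1$ of the first components of its depth-$j$ calls, and the union $U_2$ of their second components. We say that $f$ is *$\epsilon$-decomposable along the plan* if Definition 1(a) holds for this cut in every context at every level. An everywhere $\epsilon$-decomposable function has this property for all plans.

## 3 Analysis

We now state our results. The lower bound is derived in Section 4, and the remaining proofs are in Appendix A. Errors scale with $\epsilon$, so we define

$$\operatorname{err}(n,s,S)=\sup_f\ \inf_g\ \|f-g\|,$$

where $f$ ranges over everywhere $1$-decomposable functions on $[s]^n$, and $g$ over networks of size at most $S$.

**Theorem 1.** *Let $n\ge2$, $s\ge4$ and $n\le S\le2^n$, and put $\Lambda=\min\{s,(n/\log S)^2\}$. Then*

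$$\log\Lambda-O(\log\log(\Lambda+4))\ \le\ \operatorname{err}(n,s,S)\ \le\ \log\Lambda+O(\log\log s).$$

There are two regimes. Until $\log S$ reaches $n/\sqrt s$, no network improves on a separable function in the worst case, apart from the lower-order term. Beyond that point, to leading order, the size must be *squared* to remove $2\epsilon$ of error. For instance, if $t$ is large, $s=4^t$, and $n$ is large in terms of $t$, then the least size that guarantees error $t\epsilon$ satisfies $\log S=n2^{-t/2}t^{\pm O(1)}$.

The theorem combines three bounds. The first is the lower bound.

**Proposition 1.** *Let $k\ge64$ be an integer. If $s\ge6k^2\log k$ and $S\ge n\ge100k(\log k)^4\log S$, then*

$$\operatorname{err}(n,s,S)\ge2\log k-90.$$

The second shows that recursion attains this rate, even when the decomposition varies from one subspace to another.

**Proposition 2.** *If $f$ is $\epsilon$-decomposable along a plan of depth $D\ge1$, then some $g$ that follows the plan satisfies $\|f-g\|\le(2D-1)\epsilon$.*

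Such a plan makes $2^D-1$ splits at each point. Thus, when each level is accurate as a whole, a suitable choice of sub-functions makes the error logarithmic in the number of splits.

The third bound handles coarse grids. It is a Kalton–Roberts theorem for variables with $s$ values, and Proposition 1 shows that its leading constant is optimal.

**Proposition 3.** *For $s\ge4$ and every $n$, an everywhere $\epsilon$-decomposable function on $[s]^n$ is within $(\log s+7\log\log s+O(1))\epsilon$ of a separable function $\sum_i g_i(x_i)$.*

Now consider the setting in which Friesen and Domingos [2015] bound the complexity of RDIS. Say that a function of $n$ real variables *splits with cutsets of size $d$* if either $n\le d$ or there are $d$ variables with the following property. After any assignment to them, the function is a sum of functions on disjoint sets of at most $n/2$ variables, each of which again splits with cutsets of size $d$. On any grid, Proposition 2 shows that halving down to blocks of size $d$ costs at most $(2\lceil\log(n/d)\rceil-1)\epsilon$. The next result shows that this is optimal to leading order, however the subproblems are then solved.

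**Proposition 4.** *For $d\ge1$, $n\ge4d$ and $\epsilon>0$, there is a smooth, periodic, everywhere $\epsilon$-decomposable $f:\mathbb R^n\to\mathbb R$ such that every $g$ that splits with cutsets of size $d$ satisfies*

$$\|f-g\|\ge\big(2\log(n/d)-O(\log\log(n/d))\big)\epsilon.$$

Finally, Propositions 2 and 3 are proved by duality and do not construct $g$ efficiently. If the objective is available only through evaluations, this is unavoidable.

**Proposition 5.** *Let $n=km$ with $k\ge2$, and consider everywhere $\epsilon$-decomposable functions on $[s]^n$, with $\epsilon>0$.*

**(a)** *For $0<\eta\le1$, block coordinate descent with a suitable initialization finds a point within $(4(k-1)+\eta)\epsilon$ of the minimum in $O(k^3s^m/\eta)$ evaluations.*

**(b)** *For every randomized algorithm that makes at most $T$ evaluations, there is such a function on which its output is $4(k-1)\epsilon$ above the minimum with probability at least $1-(T+1)(ek/s)^{m+1}$.*

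For fixed $k$ and $m$ and large $s$, these bounds match, including the constant. Achieving logarithmic error at a comparable cost therefore requires more information about the objective than its values.

## 4 The Hard Objective

In this section we prove Proposition 1 from three lemmas, whose proofs are in Appendix A.1. We place the low and high values of $f$ on two codes that look alike on small sets of variables, and show that a small network cannot keep them apart.

Put $h=\log k$ and $m=\lceil h^2\log S\rceil$, so that $\log n\le m<n$. We may assume that $s=\lceil6k^2h\rceil$. For a larger grid, we compose each variable with a retraction onto this one, and restrict any approximating network to the smaller grid.

**Codes.** A code is a finite list of words in $[s]^n$, counted with multiplicity.

**Lemma 1.** *There are codes $\mathcal C^+$ and $\mathcal C^-$ with the following properties.*

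**(a)** *For each set $B$ of at most $2m$ coordinates, each pattern on $B$ occurs in at most a $6s^{-|B|}$ fraction of either code.*

**(b)** *Given any $k$ words from each code, there are at most $n/h$ coordinates at which a chosen word of $\mathcal C^+$ agrees with a chosen word of $\mathcal C^-$.*

**Objective.** Let $\phi(t)=t\log(kt/n)$, with $\phi(0)=0$. Given a partial assignment $x_U$ and a sign $\sigma$, call a set $T\subseteq U$ *$\sigma$-matched* if $x_T$ agrees with some word of $\mathcal C^\sigma$. Define

$$\Phi^\sigma(x_U)=\max\sum_j\phi(|T_j|),$$

where the maximum is over all families of disjoint $\sigma$-matched subsets of $U$, including the empty family. This is a truncated relative of the chromatic entropy of Alon and Orlitsky [1996]. Our objective is

$$f=\frac{\Phi^+-\Phi^-}{n/2+n/h}.$$

Subtracting two entropies is the idea of Brudnyi and Kalton [2000]. On its own it could double the cut error and gain nothing. Lemma 1(b) prevents this, because few coordinates can contribute to the errors of both terms.

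**Lemma 2.** *The function $f$ is everywhere $1$-decomposable. If $z$ differs from a word of $\mathcal C^\sigma$ in $\gamma n$ coordinates, then $\sigma f(z)\ge2h-8-4\gamma h$.*

**Dictionary.** Each value of a network is certified by a few functions taken from a fixed dictionary. The proof cuts the network at pairs of nodes, as in circuit depth reduction [Valiant et al., 1983].

**Lemma 3.** *Let $g$ be a real-valued function computed by a network of size at most $S$. There is a set $\mathcal D$ of at most $S^6$ functions into $\mathbb R\cup\{+\infty\}$, each on at most $2m$ variables, with the following property. For each $x$ there are $r\le3n/m$ functions $\tau_1,\dots,\tau_r\in\mathcal D$, on disjoint sets of variables, such that $g\le\sum_j\tau_j$ everywhere and equality holds at $x$.*

**Proof of Proposition 1.** Let $g$ be a network of size at most $S$. We may assume that it is real-valued, since otherwise its error is infinite.

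For $\tau\in\mathcal D$, let $\theta_\tau$ be the least value such that at least an $S^{-6}$ fraction of $\mathcal C^-$ satisfies $\tau\le\theta_\tau$. Less than an $S^{-6}$ fraction satisfies $\tau<\theta_\tau$. By a union bound, some $x\in\mathcal C^-$ has $\tau(x)\ge\theta_\tau$ for all $\tau\in\mathcal D$.

Take the functions $\tau_j$ that Lemma 3 provides for this $x$, and let $B_j$ be their sets of variables. Put

$$A_j=\{u\in[s]^{B_j}:\ \tau_j(u)\le\tau_j(x)\}.$$

At least an $S^{-6}$ fraction of $\mathcal C^-$ restricts into $A_j$. By Lemma 1(a), the density of $A_j$ in $[s]^{B_j}$ is at least $S^{-6}/6\ge S^{-7}$.

Let $e_j$ be the expected Hamming distance from a uniform point of $[s]^{B_j}$ to $A_j$. By the bounded differences inequality [McDiarmid, 1989], this distance is zero with probability at most $\exp(-2e_j^2/(2m))$. Hence

$$e_j\le\sqrt{7m\ln S}\le\sqrt5\,m/h.$$

By Lemma 1(a) again, the expected distance from the restriction of a random word of $\mathcal C^+$ to $A_j$ is at most $6e_j$. Summing over $j$, some word of $\mathcal C^+$ can be changed in at most $18\sqrt5\,n/h\le41n/h$ coordinates to give a point $z$ with $z_{B_j}\in A_j$ for every $j$. Then

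$$g(z)\le\sum_j\tau_j(z)\le\sum_j\tau_j(x)=g(x).$$

However, Lemma 2 gives $f(z)\ge2h-172$ and $f(x)\le-2h+8$. Therefore $2\|f-g\|\ge4h-180$. ∎

## 5 Conclusion

This paper determined, up to a doubly logarithmic term, how accurately a recursive decomposition of a given size can represent a grid function whose cuts are all approximately valid. Errors can be made to cancel until about $2\epsilon$ per level remains. On fine grids, no use of local structure or caching improves this rate in the worst case. On coarse grids, the error saturates at about $\epsilon\log s$.

Open problems include finding the exact lower-order term, determining the tradeoff for sums of low-arity terms, and identifying analytical forms for which the sub-functions of Proposition 2 can be computed quickly.

## Appendix A: Analysis Details

We use two standard Chernoff bounds. If $X$ is a sum of independent indicators, then

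$$\Pr[X\ge R]\le2^{-R}\qquad\text{for }R\ge6\,\mathbb EX.\tag{1}$$

If $Z$ is the average of $v$ independent variables in $[0,b]$, each with mean $1$, then

$$\Pr[|Z-1|>\beta]\le2e^{-\beta^2v/(3b)}\qquad\text{for }0<\beta\le1.\tag{2}$$

We also use linear programming duality. If a linear space $\mathcal L$ of grid functions contains the constants, then

$$\min_{g\in\mathcal L}\|f-g\|=\tfrac12\max_{P,Q}\,(\mathbb E_Pf-\mathbb E_Qf),\tag{3}$$

where $P,Q$ range over pairs of distributions that give the same mean to every function in $\mathcal L$.

### A.1 Lower bound

**Proof of Lemma 1.** Identify $[s]$ with $\mathbb Z_s$. Let $\mathcal C^-$ consist of $N=s^{5m}$ independent uniform words. By (1), a given pattern violates (a) with probability at most $2^{-6s^{3m}}$. There are at most $2^ns^{2m}$ patterns, and $s^m\ge n$, so some outcome satisfies (a). Fix such an outcome.

Let $\mathcal C^+=\mathcal C^-+w$ for a uniform $w\in\mathbb Z_s^n$. Translation preserves (a). Fix the indices of $k$ words in each code. The agreement events in (b) are independent across coordinates, and each has probability at most $k^2/s\le1/(6h)$. By (1), this choice violates (b) with probability at most $2^{-n/h}$.

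There are at most $N^{2k}$ choices. Since $\log s\le3h$ and $m\le2h^2\log S$,

$$\log N^{2k}=10km\log s\le60kh^3\log S<n/h.$$

Thus some $w$ satisfies (b). ∎

**Proof of Lemma 2.** Let $r^\sigma(x_U)$ be the largest size of a union of at most $k$ $\sigma$-matched subsets of $U$. By Lemma 1(b),

$$r^+(x_U)+r^-(x_U)\le|U|+n/h.\tag{4}$$

Since $\phi(t)\le0$ for $t\le n/k$, the maximum that defines $\Phi^\sigma$ is attained by a family of fewer than $k$ sets.

We claim that, for every partition $\{A,B\}$ of $[n]$,

$$0\le\Phi^\sigma(x)-\Phi^\sigma(x_A)-\Phi^\sigma(x_B)\le r^\sigma(x_A)+r^\sigma(x_B).\tag{5}$$

For the left inequality, combine optimal families for $x_A$ and $x_B$. For the right one, take an optimal family of fewer than $k$ sets for $x$, and intersect its sets with $A$ and with $B$. Because binary entropy is at most one,

$$\phi(a+b)\le\phi(a)+\phi(b)+a+b.$$

The intersections with $A$ form an admissible family for $x_A$, of total size at most $r^\sigma(x_A)$, and likewise for $B$. This proves (5).

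Put $\Psi=\Phi^+-\Phi^-+(r^+-r^-)/2$. By (5) and then (4),

$$|\Phi^+(x)-\Phi^-(x)-\Psi(x_A)-\Psi(x_B)|\le\frac12\sum_\sigma\big(r^\sigma(x_A)+r^\sigma(x_B)\big)\le\frac n2+\frac nh.$$

Hence $f$ is everywhere $1$-decomposable.

Now let $z$ be as in the statement. It has a $\sigma$-matched set of size $(1-\gamma)n$, so

$$\Phi^\sigma(z)\ge\phi((1-\gamma)n)\ge n\big((1-\gamma)h-1\big).$$

By (4), $r^{-\sigma}(z)\le\gamma n+n/h$. Since $\phi(t)\le ht$ for $t\le n$, it follows that $\Phi^{-\sigma}(z)\le n(\gamma h+1)$. Therefore

$$\sigma f(z)\ge\frac{2h-4\gamma h-4}{1+2/h}\ge2h-8-4\gamma h.\qquad∎$$

**Proof of Lemma 3.** First rewrite the network so that each internal node has two children. Then attach identically zero leaves, through new sum nodes, so that the root has scope $[n]$ and both children of each min node have the scope of that node. The result has at most $2S+2Sn+2n\le S^3$ nodes. Write $g_v$ for the function computed at node $v$, and $V_v$ for its scope.

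Let $w$ be a proper descendant of $v$. For each path from $v$ to $w$, add up $g_u$ over the off-path children $u$ of the sum nodes that precede $w$ on the path. Let $g_{v,w}$ be the pointwise minimum of these sums over all paths. By disjointness of scopes, $g_{v,w}$ is a function of the variables in $V_v\setminus V_w$. Moreover,

$$g_v\le g_{v,w}+g_w.\tag{6}$$

Let $\mathcal D$ contain each $g_v$ with $|V_v|\le2m$ and each $g_{v,w}$ with $|V_v\setminus V_w|\le2m$. Then $|\mathcal D|\le S^6$.

Given $x$, start at the root. Follow both children of each sum node, and one child of each min node that attains the minimum at $x$. Keep only the nodes whose scopes have more than $m$ variables. These form a tree. Its leaves are sum nodes with disjoint scopes of size in $(m,2m]$, so it has $\ell<n/m$ leaves and $\ell-1$ forks.

Deleting the edges that leave the forks gives $2\ell-1$ paths. Along any edge of these paths, the scope loses at most $m$ variables. Cut each path greedily into segments that lose between $m$ and $2m$ variables, with possibly one final segment that loses fewer.

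Select $g_{v,w}$ for each segment from $v$ to $w$, and $g_v$ for each leaf $v$ of the tree. Their sets of variables are disjoint. All but at most $2\ell-1$ of these sets have at least $m$ elements, so at most $3n/m$ functions are selected. Applying (6) along the tree shows that $g$ is at most their sum. At $x$, each of these applications is an equality, because we followed minimizing children. ∎

### A.2 Upper bounds

Both proofs connect the two distributions in (3) by a short sequence of crossovers. Repeated crossover is a classical model of recombination [Rabani et al., 1998]. Its description through a pool of independent samples appears in Caputo et al. [2024].

**Proof of Proposition 2.** The functions that follow the plan form a linear space $\mathcal L$ containing the constants. For a distribution $P$, let $P^{\rho,b}$ be the marginal on component $b\in\{1,2\}$ of $P$ conditioned on the top-level assignment $\rho$.

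Define $P_0=P$. For $1\le j\le D$, define $P_j$ recursively: draw $\rho$ from $P$, and then draw the two components independently from $(P^{\rho,1})_{j-1}$ and $(P^{\rho,2})_{j-1}$. We need two facts.

*(i) For $j<D$ and each $b\in\{1,2\}$, the pair consisting of the level-$j$ context and $x_{U_b}$ has the same law under $P_j$ and $P_{j+1}$.* For $j=0$ this holds by definition. For $j>0$, condition on $\rho$. Under both distributions the two components are independent, and the pair is determined by the corresponding level-$(j-1)$ pairs of the two subplans. The claim follows by induction.

*(ii) If $P$ and $Q$ give the same means on $\mathcal L$, then $P_D=Q_D$.* This is immediate for $D=0$. Otherwise, $\mathcal L$ contains the indicator of each $\rho$, and the product of this indicator with any function that follows one of the two subplans. So $P$ and $Q$ give $\rho$ the same probability, and induction applies to $P^{\rho,b}$ and $Q^{\rho,b}$.

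For $P,Q$ as in (3), consider the sequence

$$P_0,\ P_1,\ \dots,\ P_{D-1},\ Q_{D-1},\ \dots,\ Q_1,\ Q_0.$$

Any two consecutive terms agree on the laws in (i) at some level. For the middle pair, this follows from (i) and (ii) together. The two terms therefore give the same mean to that level's approximation of $f$, so their means of $f$ differ by at most $2\epsilon$. There are $2D-1$ steps, and (3) completes the proof. ∎

For Proposition 3 we use the theorem of Kalton and Roberts [1983] in the following form. Suppose that $F:2^{[n]}\to\mathbb R$ satisfies $F(\varnothing)=0$ and $|F(A\cup B)-F(A)-F(B)|\le\Delta$ for all disjoint $A,B$. Then there are weights $w_i$ with $|F(A)-\sum_{i\in A}w_i|\le45\Delta$ for all $A$.

**Proof of Proposition 3.** Take $\epsilon=1$. Subtract a best separable approximation, so that $M=\|f\|$ is the distance to be bounded. Let $\lambda$ be the least power of two that is at least $200\log s$, and put $\beta=1/\lambda$. Let $N=2^L$ be the least power of two that is at least $s\lambda^7$.

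Take optimal distributions in (3), and mix each with the uniform distribution, giving the latter weight $\beta$. The resulting distributions $P,Q$ have common marginals $\mu_i$, and

$$\mu_i(a)\ge\beta/s\ \text{ for all }i,a,\qquad\mathbb E_Pf-\mathbb E_Qf=2(1-\beta)M.\tag{7}$$

**Step 1: three estimates.** For a tuple $\nu=(\nu_1,\dots,\nu_n)$ of distributions on $[s]$, let $\bar f(\nu)$ be the mean of $f$ under their product. To sample from the product for $(\nu+\nu')/2$, choose a uniform $A\subseteq[n]$, and use $\nu$ on $A$ and $\nu'$ off $A$. Averaging the decompositions of $f$ over $A$ shows that $\bar f((\nu+\nu')/2)$ is within $1$ of $G_1(\nu)+G_2(\nu')$, for fixed functions $G_1,G_2$. By symmetry, $G=(G_1+G_2)/2$ satisfies

$$\big|\bar f\big(\tfrac{\nu+\nu'}2\big)-G(\nu)-G(\nu')\big|\le1.\tag{8}$$

In particular $|\bar f-2G|\le1$, so the value of $\bar f$ at a midpoint is within $2$ of its average at the endpoints. By repeated halving, for $t=2^{-j}$ the value $\bar f((1-t)\nu+t\nu')$ is within $2+1+\frac12+\dots\le4$ of $(1-t)\bar f(\nu)+t\bar f(\nu')$. Taking $t=2\beta$ and a point mass as the first endpoint gives

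$$|\bar f(\nu)-f(x)|\le4+4\beta M\quad\text{if }\nu_i(x_i)\ge1-2\beta\text{ for all }i.\tag{9}$$

Next, let $x[T]$ be $x$ with the coordinates in $T$ reset to the value $1$. The set function $F(T)=f(x[T])-f(x)$ satisfies the Kalton–Roberts hypothesis with $\Delta=4$, by decomposability on the cut $(A,[n]\setminus A)$. Since $|F|\le2M$, its weights satisfy $\sum_i|w_i|\le4M+360$. Hence, for a random set $T$,

$$\mathbb E\,|f(x[T])-f(x)|\le4\beta M+O(1)\quad\text{if }\Pr[i\in T]\le\beta\text{ for all }i.\tag{10}$$

**Step 2: a pool of samples.** Draw $X^1,\dots,X^N$ from $P$ and $Y^1,\dots,Y^N$ from $Q$, all independently. Consider the pairs of dyadic intervals $I,J\subseteq[N]$ with $|I||J|\in\{N/2,N\}$. There are at most $4N^2$ such pairs. Let $p_i^I$ and $q_i^J$ be the empirical distributions of coordinate $i$ in $(X^c)_{c\in I}$ and $(Y^c)_{c\in J}$. Put

$$z_i^{I,J}(a)=\frac{p_i^I(a)\,q_i^J(a)}{\mu_i(a)},\qquad Z_i^{I,J}=\sum_az_i^{I,J}(a).$$

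Let $T$ be the set of coordinates $i$ for which $|Z_i^{I,J}-1|>\beta$ for some pair.

Fix $i$ and a pair. By symmetry, assume that $u=|I|\le v=|J|$. By (1), except with probability $s2^{-\lambda}$, every value $a$ occurs at most $\max\{6u\mu_i(a),\lambda\}$ times among the $X_i^c$ with $c\in I$. In that case

$$p_i^I/\mu_i\le b:=\max\{6,\lambda^2s/u\}.$$

Given the samples $X^c$, the quantity $Z_i^{I,J}$ is then the average of $v$ independent variables in $[0,b]$ with mean $1$. Since $uv\ge N/2$ and $\lambda\ge400$,

$$v/b\ge\min\{\lambda^{7/2}/6,\ \lambda^5/2\}\ge3\lambda^3.$$

By (2), the pair fails with total probability at most $s2^{-\lambda}+2e^{-\lambda}\le2s2^{-\lambda}$. Thus

$$\Pr[i\in T]\le8N^2s2^{-\lambda}\le32s^3\lambda^{14}2^{-\lambda}\le\beta^2/s.$$

The event $i\in T$ depends only on coordinate $i$ of the samples. By (7), conditioning on any one entire sample multiplies its probability by at most $s/\beta$. The conditional probability is therefore at most $\beta$.

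**Step 3: moving from $P$ to $Q$.** Let $\delta_1$ be the point mass at the value $1$. Define $\nu_i^{I,J}=\delta_1$ for $i\in T$, and otherwise

$$\nu_i^{I,J}=(1-\beta)z_i^{I,J}+\big(1-(1-\beta)Z_i^{I,J}\big)\delta_1.$$

These are probability distributions. If $|I||J|=N$, then $\nu^{I,J}$ is the midpoint of the two tuples obtained by halving $I$, and also of the two obtained by halving $J$, whenever that interval can be halved.

Let $W_j$ be the average of $\bar f(\nu^{I,J})$ over the pairs with $|I|=2^j$ and $|J|=2^{L-j}$. By (8), both $W_j$ and $W_{j+1}$ are within $1$ of twice the average of $G(\nu^{I,J})$ over the pairs with $|I|=2^j$ and $|J|=2^{L-j-1}$. Hence $|W_0-W_L|\le2L$.

For $I=\{c\}$ and $J=[N]$, the tuple $\nu^{I,J}$ gives each coordinate of $X^c[T]$ mass at least $(1-\beta)^2\ge1-2\beta$. Apply (9), and then apply (10) conditionally on $X^c$. This gives

$$|\mathbb EW_0-\mathbb E_Pf|\le8\beta M+O(1).$$

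The same bound holds for $W_L$ and $Q$. By (7),

$$2(1-\beta)M\le2L+16\beta M+O(1).$$

Since $\beta\le1/400$ and $\beta L=O(1)$, we conclude that $M\le L+O(1)=\log s+7\log\log s+O(1)$. ∎

### A.3 The tradeoff

**Proof of Theorem 1.** The lower bound is trivial for bounded $\Lambda$. For large $\Lambda$, the integer $k=\lfloor\sqrt\Lambda/(100\log^4\Lambda)\rfloor$ satisfies the hypotheses of Proposition 1, which gives $\log\Lambda-8\log\log\Lambda-O(1)$.

For the upper bound, note that a separable function has a network of size $n$. Proposition 3 therefore settles the case $\Lambda=s$. Assume now that $\Lambda=(n/\log S)^2<s$.

Suppose first that $S\ge(4ns)^2$, and put $b=\lfloor\log S/(2\log s)\rfloor\ge1$. Use the plan with empty cutsets that halves the variables $\lceil\log(n/b)\rceil$ times. A function that follows it is a sum of tables on disjoint blocks of at most $b$ variables, so it has a network of size at most $4ns^b\le S$. By Proposition 2, the error is at most

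$$2\log(n/b)+1\le\log\Lambda+2\log\log s+5.$$

If instead $S<(4ns)^2$, then $n<2\sqrt s\log(4ns)$. This forces $\log n=O(\log s)$, and hence $\log S=O(\log s)$. Halving down to single variables gives a separable function with error at most $2\log n+1=\log\Lambda+O(\log\log s)$. ∎

**Proof of Proposition 4.** Put $t=n/d$ and $s=\lceil t^2\rceil$. We may assume that $t$ is large. A function that splits with cutsets of size $d$ has recursion depth $D\le\lceil\log t\rceil$. By the construction in Section 2.2, its restriction to $[s]^n$ has a network of size at most $S=O(ns^{d(D+1)})$. Thus $\log S=O(d\log^2t)$, which is at most $n$, and $\Lambda=\Omega(t^2/\log^4t)$. Theorem 1, scaled by $\epsilon$, supplies a grid function $f_0$ at the required distance from all these networks.

Choose smooth, nonnegative, $s$-periodic functions $\psi_1,\dots,\psi_s$ that sum to one and satisfy $\psi_a(a)=1$. Put

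$$f(x)=\sum_{y\in[s]^n}f_0(y)\prod_i\psi_{y_i}(x_i).$$

This function agrees with $f_0$ on the grid. The interpolation preserves sums across each cut and does not increase the uniform norm, so $f$ is everywhere $\epsilon$-decomposable. ∎

### A.4 Evaluation complexity

**Proof of Proposition 5.** (a) Fix $k$ blocks of size $m$. Given $x$ and $y$, let $y^{(j)}$ be $y$ with block $j$ copied from $x$. By decomposability, the effect of a given change to one block varies by at most $4\epsilon$ over the settings of the other blocks. Changing the blocks one at a time gives

$$\Big|f(x)-f(y)-\sum_j\big(f(y^{(j)})-f(y)\big)\Big|\le4(k-1)\epsilon.\tag{11}$$

For an arbitrary $y$, minimize the sum in (11) block by block. This gives a starting point within $8(k-1)\epsilon$ of the minimum. Then make the best single-block move for as long as it gains more than $\eta\epsilon/k$. There are at most $8k^2/\eta$ moves, and each search costs $ks^m$ evaluations. Applying (11) with $y$ the final point and $x$ a minimizer proves the claim.

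(b) Let $\psi(t)=\max\{t-m,0\}$. For $a,b\ge0$, put $a'=\min\{a,m\}$ and $b'=\min\{b,m\}$. Then

$$\psi(a+b)=\psi(a)+\psi(b)+\psi(a'+b').$$

On $[0,2m]$ we have $|\psi(t)-t/2+m/4|\le m/4$. So $\psi(a+b)$ is within $m/4$ of a function of $a$ plus a function of $b$. It follows that, for each $w\in[s]^n$, the function

$$f_w(x)=-\frac{4\epsilon}m\,\psi\big(|\{i:x_i=w_i\}|\big)$$

is everywhere $\epsilon$-decomposable. Its minimum is $-4(k-1)\epsilon$.

For a uniform $w$ and any fixed $x$,

$$\Pr[f_w(x)\ne0]\le\binom n{m+1}s^{-m-1}\le(ek/s)^{m+1}.$$

Run the algorithm with all evaluations answered by zero. Except with probability $(T+1)(ek/s)^{m+1}$, the function $f_w$ vanishes at all of its queries and at its output. In that case the run on $f_w$ is identical and returns a point of value zero. Averaging over $w$ gives a fixed function with the stated property. ∎
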